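# On the Shannon Cipher System With a Wiretapper Who Tests Several Keys in One Guess

Claude

*Autonomous unpublished manuscript*

*Abstract* – A wiretapper guesses an enciphered $N$-vector of a finite-alphabet memoryless source within a distortion level $\Delta>0$. At the level of exponents the better of two attacks is optimal: searching the $M$ keys, or ignoring the cryptogram. We ask how much other attacks can save against the best cipher. At low key rates, apart from threshold rates and in the sense of upper limits, the saving over key search is an integer, namely the least list size of a code of that rate. For squared error with real guesses, under a nondegeneracy condition, we find the exact order of the number of guesses needed for a given reliability. For every $M$ it is $(M/N)\ln(1+NL_0/M)$, where $L_0$ is the number needed without the cryptogram. Thus $\log_2N+O(1)$ key bits beyond $\log_2L_0$ are necessary and sufficient to make the cryptogram useless up to a constant factor. Under the same assumptions, at intermediate key rates every combination of the two classical attacks loses a factor of order at least $N^{1-s}$ in the mean number of guesses, where $s\in(0,1)$ is determined by the key rate. This order is exact for the best combination. For finite reproduction alphabets we prove only that the loss lies between the orders $(\ln N)^{1-s}$ and $N^{1-s}$.

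## I. Introduction

We consider the Shannon cipher system [1] in the setting of Haroutunian [2]. The legitimate receiver holds the key and recovers the source vector exactly. The wiretapper sees the cryptogram and submits guesses until one is within distortion $\Delta$ of the source vector. Security is measured by the mean number of guesses, and by the number of guesses needed to bring the probability of failure down to $e^{-NE}$.

The converse argument of [2] rests on an alternative: the wiretapper either searches the keys or disregards the cryptogram. For exact reconstruction every useful guess is indeed a trial decryption. An approximate guess, however, can be close to the decryptions under several keys at once, and the wiretapper can choose it for that purpose. How many keys does one guess test when the cipher is designed to prevent this? Exponents do not reveal the answer.

Guessing was studied by Massey [3] and Arikan [4], with distortion by Arikan and Merhav [5], and in the cipher system by Merhav and Arikan [6]. The closest work after [2] is that of Schieler and Cuff [7]. They found the rate of the wiretapper's list by bounding the number of random codewords in a distortion ball. Issa and Wagner [8] and Weinberger and Merhav [9] found the exponent of the probability that a single guess succeeds. These results on ciphers with distortion leave subexponential factors undetermined.

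Our question leads to list decoding. At a gap $g$ from capacity, the best list size in Hamming space lies between the orders $\ln(1/g)$ and $1/g$ (Elias [10], Blinovsky [11], Guruswami and Narayanan [12]; see [13] for a recent account). For Euclidean codes, the bounds of Blachman and Few [14] and those presented by Zhang and Vatedka [15] have orders $1/g$ and $(1/g)\ln(1/g)$.

Our attack, like the converse bounds in those papers, first uses balls of slightly larger radius. For squared error it then applies Ball's complex plank theorem [16]. The matching cipher loses no logarithm, because for a finite source alphabet only guesses near a discrete set are effective. The auxiliary estimates of ball probabilities use the methods of Yang and Zhang [17], Kostina and Verdú [18] and Tan [19]. The last of these also uses a pairing of coordinates.

Section II gives the definitions and Section III the results. The proofs are in Sections IV and V.

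## II. Definitions

The source vector $\mathbf X$ has $N$ independent letters, with a positive distribution $P^*$ on an alphabet $\mathcal X$ of size $q\ge2$. We consider two models of distortion.

- **(F)** The reproduction alphabet $\hat{\mathcal X}$ is finite, $d\ge0$, and every source letter has a reproduction of zero distortion. This is the model of [2].
- **(S)** $\mathcal X\subset\mathbb R$, $\hat{\mathcal X}=[\min\mathcal X,\max\mathcal X]$ and $d(x,y)=(x-y)^2$. Guesses outside $\hat{\mathcal X}^N$ may be projected onto it without loss.

Fix $0<\Delta<d_{\max}=\max d$ and put $\rho(\mathbf x,\mathbf y)=\sum_i d(x_i,y_i)$. A guess $\mathbf y$ *covers* $\mathbf x$ *with slack* $t$ if $\rho(\mathbf x,\mathbf y)\le N\Delta+t$. When $t=0$ we simply say that it *covers* $\mathbf x$.

The key is uniform on $M=2^K$ values and independent of $\mathbf X$. A *cipher* is a map $w=f(\mathbf x,u)$ that is injective in $\mathbf x$ for each key $u$. A cryptogram $w$ is therefore consistent with at most $M$ source vectors, called its *candidates*.

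A *strategy* assigns to each $w$ a list of guesses. Let $G$ be the index of the first guess that covers $\mathbf X$, with $G=\infty$ if there is none. Define
$$G^*(M)=\max_f\ \min_{\text{strategies}}\mathbf EG,$$
$$L^*(M,E)=\max_f\ \min\{L:\ \Pr\{G>L\}\le e^{-NE}\text{ for some strategy}\}.$$
The probability is taken over the source and the key, whereas [2] states its error requirement for each cryptogram.

A list is *blind* if it does not depend on $w$. Let $L_0(E)$ be the least length of a blind list that fails with probability at most $e^{-NE}$.

A *trial decryption* is the image of a candidate under a fixed letterwise map of zero distortion. A strategy is *classical* if it interleaves a blind list, used in its given order, with trial decryptions. The order of the decryptions and the interleaving may depend on $w$. We define $G^\circ(M)$ like $G^*(M)$, allowing only classical strategies.

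Logarithms are natural unless a base is shown. The positive constants $c,C$ may change from line to line and never depend on $N$ or $M$. The sign $\asymp$ means equality up to such constants for all large $N$. We write $T_P$ for a type class and $R(P)=R(P,\Delta)$ for the rate-distortion function, and we put
$$\alpha(E)=\{P:D(P\|P^*)\le E\},\qquad R(P^*,E,\Delta)=\max_{P\in\alpha(E)}R(P).$$

An *$\ell$-code* is a set of source vectors of which no guess covers more than $\ell$. Let $n_\ell(P)$ be the largest size of an $\ell$-code in $T_P$. For $\ell\ge1$ and $E>0$ put
$$\Gamma_\ell(E)=\limsup_{N\to\infty}\ \max_{\text{types }P\in\alpha(E)}N^{-1}\ln n_\ell(P).\tag{1}$$
For $E=0$, use a type nearest to $P^*$ in place of the maximum. Set $\Gamma_0(E)=0$.

We need the dual form of the rate-distortion function [20]. Let $P$ be positive, with $R(P)>0$. If $\beta\ge0$ and $j:\mathcal X\to\mathbb R$ satisfy
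$$z(y):=\sum_aP(a)e^{j(a)+\beta(\Delta-d(a,y))}\le1\quad\text{for all }y\in\hat{\mathcal X},\tag{2}$$
then $\mathbf E_Pj\le R(P)$. A pair attaining equality is called *optimal*, and it necessarily has $\beta>0$. There is an optimal pair in which $-\beta$ is a slope of $R(P,\cdot)$ at $\Delta$ and
$$Q_a(dy)=e^{j(a)+\beta(\Delta-d(a,y))}Q(dy),\qquad a\in\mathcal X,\tag{3}$$
is a test channel with output distribution $Q$ and mean distortion $\Delta$.

Call $s>0$ *regular* if the following conditions hold.

1. The function $\Phi(P)=sR(P)-D(P\|P^*)$ has a unique maximizer $P_s$, which is positive and differs from $P^*$. Near $P_s$ the function $R$ is twice continuously differentiable, and the Hessian of $\Phi$ on the simplex is negative definite at $P_s$.
2. In model (S), some optimal pair for $P_s$ has $z''(y)<0$ wherever $z(y)=1$.

The first condition implies $\Phi(P_s)>\Phi(P^*)\ge0$, and hence $R(P_s)>0$. Put
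$$R_s=R(P_s),\qquad E_s=D(P_s\|P^*),\qquad \Lambda=N^{(s-1)/(2s)}e^{NR_s},\qquad A=e^{-NE_s}\Lambda^s.$$
The maximality of $P_s$ gives $R_s=R(P^*,E_s,\Delta)$.

## III. Formulation of the Results

The first theorem concerns key rates at which key search has the optimal exponent.

**Theorem 1.** *In either model let $N^{-1}\ln M\to R_K$, where $\Gamma_{\ell-1}(E)<R_K<\Gamma_\ell(E)$. Then*
$$\limsup_{N\to\infty}\frac{L^*(M,E)}M=\frac1\ell\quad\text{if }E>0,\qquad\qquad \limsup_{N\to\infty}\frac{G^*(M)}M=\frac1{2\ell}\quad\text{if }E=0.$$
*In model (F), with constants independent of $\ell\ge1$ and $E\ge0$,*
$$R(P^*,E,\Delta)-C/\ell\ \le\ \Gamma_\ell(E)\ \le\ (1-c^\ell)R(P^*,E,\Delta).\tag{4}$$

In model (F) the theorem therefore applies to every positive key rate below $R(P^*,E,\Delta)$ except the thresholds $\Gamma_\ell(E)$. The integer saving $\ell$ tends to infinity as the key rate approaches $R(P^*,E,\Delta)$.

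The main result describes what happens at that rate and beyond it.

**Theorem 2.** *Let $s$ be regular. In model (S) the following statements hold.*

*(a) We have $L_0(E_s)\asymp\Lambda$ and, uniformly over all $M=2^K$,*
$$L^*(M,E_s)\asymp\frac MN\ln\Big(1+\frac{N\Lambda}M\Big).\tag{5}$$

*(b) If $s<1$ and $|\ln M-NR_s|\le N^{1/3}$, then*
$$G^*(M)\asymp A\,(M/N)^{1-s},\qquad G^\circ(M)\asymp A\,M^{1-s}.\tag{6}$$

*In model (F) the estimates of $L_0$ and $G^\circ$ and the lower bounds on $L^*$ and $G^*$ hold unchanged. For $|\ln M-NR_s|\le N^{1/3}$ we have there the upper bounds $L^*(M,E_s)\le C\min(\Lambda,M/\ln N)$ and, if $s<1$, $G^*(M)\le CA(M/\ln N)^{1-s}$.*

We do not close the gap in model (F). It reflects the gap between the Hamming list-size bounds mentioned in the Introduction. The theorems have the following particular cases.

**Corollary 1.** *Take the uniform binary source with Hamming distortion, and let $\Delta_k=\frac12-2^{-2k-1}\binom{2k}k$. If $\Delta_{k-1}<\Delta<\Delta_k$, then at every sufficiently small positive key rate the saving in Theorem 1 is the odd number $\ell=2k-1$.*

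Indeed, every binary code has a translate with at least a fraction $1/(N+1)$ of its words in a central type. So $\Gamma_\ell(E)$ is the usual largest rate for list size $\ell$. By Blinovsky's theorem [11], this rate is positive for $\Delta<\Delta_{\lceil\ell/2\rceil}$ and zero for $\Delta>\Delta_{\lceil\ell/2\rceil}$. For example, the saving is 3 when $1/4<\Delta<5/16$.

**Corollary 2.** *In model (S), with $s$ regular, the ratio $L^*(M,E_s)/L_0(E_s)$ stays bounded away from zero if and only if*
$$K\ge\log_2L_0(E_s)+\log_2N-O(1).$$
*When $M\asymp L_0(E_s)$, the ratio has order $(\ln N)/N$.*

**Corollary 3.** *In model (S), let $s<1$ be regular and $\ln M=NR_s+O(1)$. Then $G^\circ(M)/G^*(M)\asymp N^{1-s}$, and*
$$\ln G^*(M)=N(R_s-E_s)-\tfrac32(1-s)\ln N+O(1).$$

**Corollary 4.** *In model (S), let $\mathcal X=\{0,1\}$ and $\Delta=\delta(1-\delta)$, where $0<\delta<P^*(1)<1/2$. Then every $s>0$ is regular, with $P_s\propto(P^*)^{1/(1+s)}$ and $R_s=H(P_s)-h(\delta)$, where $h$ is the binary entropy. Hence Corollary 3 applies at every key rate strictly between $R(P^*)$ and $R_1$.*

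To check this, take $\beta=(1-2\delta)^{-1}\ln\frac{1-\delta}\delta$ and $j(a)=-\ln P(a)-h(\delta)$. Then $z(\delta)=z(1-\delta)=1$ and
$$(\ln z)'(y)=\beta(\tanh\beta u-2u),\qquad u=y-\tfrac12.$$
This derivative vanishes at $y=\delta$ and $y=1-\delta$. Since $\tanh$ is strictly concave on $(0,\infty)$, these points are the only maxima of $z$, and $z''<0$ at both. So (2) gives $R(P)\ge H(P)-h(\delta)$.

For $\delta\le P(1)\le1-\delta$, equality is attained by $Y\in\{\delta,1-\delta\}$ with $\Pr\{X=1\mid Y\}=Y$. For all other $P$ we have $R(P)=0$. The function $s(H(P)-h(\delta))-D(P\|P^*)$ has a negative second derivative and a positive maximum at the stated $P_s$. This gives the first regularity condition.

## IV. Proof of Theorem 1

We use the following facts about types [21]. There are at most $(N+1)^q$ of them, and $P^{*N}(T_P)=e^{-ND(P\|P^*)+O(\ln N)}$. The function $R(P,\Delta)$ is continuous, and it is convex in $\Delta$. Uniformly in $P$, the class $T_P$ can be covered by $e^{N(R(P)+o(1))}$ guesses. These facts extend to (S) by quantizing $\hat{\mathcal X}$. In (F) we also use that one guess covers at most a fraction $e^{-N(R(P)-o(1))}$ of $T_P$.

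The first lemma turns codes into ciphers. Enciphering only the index inside a block is the device of [6].

**Lemma 1.** *Suppose that, for each type $P$ in some set, $T_P$ contains an $\ell$-code with $n_P\ge M$ words. Then there is one cipher such that, for all these $P$, all strategies and all $L\ge0$,*
$$\Pr\{G>L\mid\mathbf X\in T_P\}\ge(1-M/n_P)(1-L\ell/M).$$

*Proof.* Permuting the coordinates of an $\ell$-code gives an $\ell$-code. If a subset of $T_P$ has density at least $M/n_P$, a randomly permuted copy of the code meets it in at least $M$ words on average. We can therefore remove from $T_P$ disjoint $\ell$-codes of size $M$, called blocks, until less than a fraction $M/n_P$ remains.

For a vector in a block, send the name of the block together with the vector's index plus the key, modulo $M$. Send all other vectors in the clear. Given a cryptogram that names a block, $\mathbf X$ is uniform on that block, and $L$ guesses cover at most $L\ell$ of its members. ∎

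**Lemma 2.** *If two types satisfy $\|P-P'\|_1=2m/N$, then $n_\ell(P)\le\binom Nmq^m\,n_\ell(P')$.*

*Proof.* In each word of an $\ell$-code in $T_P$, mark $N(P(a)-P'(a))^+$ occurrences of each letter $a$. This makes $m$ marks. Keep a largest subcode whose words have the same marked positions and the same letters in them. Overwrite these positions by one fixed pattern that produces the type $P'$.

Suppose a guess covers $\ell+1$ of the new words. Change it on the marked positions to a zero-distortion reproduction of the old pattern. It then covers $\ell+1$ of the old words, which is impossible. ∎

The next lemma adapts the agreement argument of [11], [12] to general distortion measures. In (F), let $d_{\min}$ be the least positive value of $d$, and put
$$\theta=\Delta/(qd_{\max}),\qquad\eta_k=d_{\min}(\theta/2)^k.$$

**Lemma 3.** *In (F), suppose that $\mathbf y$ covers $n\ge2k/\theta$ vectors with slack $N\eta_k$, and none of them without slack. Then some $k$ of them are covered by one guess.*

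*Proof.* Each vector has at least $N\Delta/d_{\max}$ positions of positive distortion. If $d(a,y_i)>0$, let $m(i,a)$ count the vectors with $x_i=a$. Otherwise put $m(i,a)=0$. The average of these $Nq$ numbers is at least $n\theta\ge2k$. By convexity,
$$\sum_{i,a}\binom{m(i,a)}k\ge Nq\,\frac{(n\theta/2)^k}{k!}\ge N(\theta/2)^k\binom nk.$$
So some $k$ of the vectors agree in at least $N(\theta/2)^k$ positions of positive distortion. Replacing $y_i$ in these positions by zero-distortion letters lowers each of the $k$ distortions by at least $N\eta_k$. ∎

We now prove the theorem. By Lemma 2 and the convexity of divergence, replacing $E>0$ by $E\pm\delta$ changes the $N$th term of (1) arbitrarily little, provided $\delta$ is small and $N$ is large. Likewise, all types in $\alpha(\delta)$ give nearly the same value as the type used for $E=0$. Fix $\delta$ small enough to preserve the two strict inequalities in the hypothesis.

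*The attack.* As long as some guess covers $\ell$ candidates that are not yet covered, put it on the list. This takes at most $M/\ell$ guesses. The remaining candidates form an $(\ell-1)$-code. Since $\Gamma_{\ell-1}(E)<R_K$, only $o(M)$ of them have types in $\alpha(E+\delta)$. Give each of those its own guess.

The list has length $n\le M/\ell+o(M)$ and fails with probability at most $e^{-N(E+\delta/2)}$. This bounds $L^*$.

For $E=0$, use the list in random order and follow it by key search. A covered vector costs at most $(n+1)/2$ guesses on average. The other vectors have total probability $o(1)$ and cost at most $n+M$. So some fixed order gives $\mathbf EG\le M/(2\ell)+o(M)$.

*The cipher.* Let $E>0$. For infinitely many $N$, some type $P\in\alpha(E-\delta)$ has $n_\ell(P)\ge Me^{cN}$. Lemma 1 then gives
$$\Pr\{G>L\}\ge e^{-N(E-\delta/2)}(1-L\ell/M).$$
Reliability $E$ therefore forces $L\ge(1-o(1))M/\ell$.

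Let $E=0$. For infinitely many $N$, all types in $\alpha(\delta)$ have $n_\ell(P)\ge Me^{cN}$, and their total probability tends to one. Hence
$$\mathbf EG\ge(1-o(1))\sum_{L\ge0}(1-L\ell/M)^+\ge(1-o(1))\frac M{2\ell}.$$

*The bounds (4).* Let $p$ be the largest fraction of $T_P$ covered by one guess. A random $m$-subset of $T_P$ fails to be an $\ell$-code with probability at most $|\hat{\mathcal X}|^N(mp)^{\ell+1}/(\ell+1)!$. Taking $m=\lfloor p^{-1}|\hat{\mathcal X}|^{-N/(\ell+1)}\rfloor$ gives the lower bound.

For the upper bound put $k=\ell+1$. By Lemma 3, one guess covers at most $\ell+2k/\theta$ words of an $\ell$-code with slack $N\eta_k$. Type covering at level $\Delta+\eta_k$ and convexity give
$$N^{-1}\ln n_\ell(P)\le R(P,\Delta+\eta_k)+o(1)\le(1-\eta_k/d_{\max})R(P)+o(1).$$
This completes the proof of Theorem 1. ∎

## V. Proof of Theorem 2

Besides the Berry–Esseen theorem, we use two known results.

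*Complex plank theorem* [16]. For unit vectors $v_1,\dots,v_k$ in a complex Hilbert space, there is a unit vector $\xi$ with $|\langle\xi,v_i\rangle|\ge k^{-1/2}$ for all $i$.

*Littlewood–Offord inequality* [22]. If real numbers $r_1,\dots,r_n$ have modulus at least $c$, then their sum with independent fair signs lies in any given unit interval with probability $O(n^{-1/2})$.

Put
$$\zeta(P)=\sqrt N\,\|P-P_s\|_2,\qquad B(P)=\sqrt N\,e^{NR(P)}.$$
At $P_s$ we have $s\nabla R=\nabla D(\cdot\|P^*)\ne0$ on the simplex. So there are two letters such that moving mass from the first to the second increases $R$ at a positive rate. Also, $R_s>0$ implies $\min_y\mathbf E_{P_s}d(X,y)>\Delta$.

Choose a closed ball $\mathcal O$ about $P_s$ so small that, on $\mathcal O$, this rate of increase lies in $[c,C]$ and
$$P(a)\ge c,\quad R(P)\ge c,\quad\min_y\mathbf E_Pd(X,y)\ge\Delta+c,\quad N(\Phi(P_s)-\Phi(P))\asymp\zeta(P)^2.$$
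Outside $\mathcal O$ we have $\Phi\le\Phi(P_s)-c$.

A *row* consists of the types in $\mathcal O$ with given frequencies of the other $q-2$ letters. Along a row, $\ln B(P)$ increases in steps of size between $c$ and $C$. Since $A=N^{(s-1)/2}e^{N\Phi(P_s)}$, Stirling's formula gives, for types in $\mathcal O$,
$$P^{*N}(T_P)\,B(P)^s\asymp A\,N^{-(q-2)/2}\,e^{-N(\Phi(P_s)-\Phi(P))}.\tag{7}$$

### The attack

**Lemma 4.** *In (S), any $k$ vectors covered by one guess with slack $N\Delta/(4k)$ can be covered by three guesses without slack.*

*Proof.* Translate and scale so that the vectors are $r_iv_i$, with $0\le r_i\le1$ and real unit vectors $v_i$. Put $\gamma=1/(2\sqrt k)$. Take $\xi\in\mathbb C^N$ from the plank theorem. For the three cube roots of unity $\omega$, let $u_\omega=\operatorname{Re}(\omega\xi)$, so that $\|u_\omega\|\le1$.

For each $i$, some $\omega$ turns $\langle\xi,v_i\rangle$ to within an angle $\pi/3$ of the positive real axis. Then $\langle u_\omega,v_i\rangle\ge\gamma$, and by convexity in $r_i$,
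$$\|r_iv_i-\gamma u_\omega\|^2\le r_i^2-2r_i\gamma^2+\gamma^2\le\max(\gamma^2,1-\gamma^2)=1-\gamma^2.$$
In the original scale this squared distance is at most $N\Delta(1+\gamma^2)(1-\gamma^2)\le N\Delta$. ∎

**Lemma 5.** *In either model, for all integers $L\ge1$ and all $0\le t\le N\Delta/4$, some blind list of length $L$ fails to cover $\mathbf X$ with slack $t$ with probability at most $CAL^{-s}e^{-ct}$.*

*Proof.* It suffices to treat $t=0$. For general $t$, apply that case to the first $N-\lfloor t/d_{\max}\rfloor$ letters and guess the others arbitrarily. Since $\Phi(P_s)>0$, this multiplies $A$ by at most $Ce^{-ct}$.

Let $\mathbf x$ have type $P\in\mathcal O$, and let $P'\in\mathcal O$ be within $N^{-1/2}$ of $P$. Take $\beta,j,Q$ from (3) for $P'$. Convexity in $\Delta$ gives $c\le\beta\le(\ln q)/\Delta$. Hence $j$ is bounded and $Q_a\ge cQ$. Applying (2) at $P$ to the function $j+\ln(P'/P)$ gives
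$$\mathbf E_Pj\le R(P)+D(P\|P').\tag{8}$$
Here $D(P\|P')\le C/N$.

Let $Z=\sum_id(x_i,Y_i)$, with independent $Y_i\sim Q_{x_i}$. By (3),
$$Q^N\{\mathbf y\text{ covers }\mathbf x\}=e^{-N\mathbf E_Pj}\;\mathbf E\big[e^{\beta(Z-N\Delta)};\,Z\le N\Delta\big].$$
The mean of $Z$ is $N\Delta+O(\sqrt N)$. With $m_a=\mathbf E_{Q_a}d(a,Y)$, its variance is at least
$$cN\sum_aP'(a)\,\mathbf E_Q\big(d(a,Y)-m_a\big)^2\ge cN\big(\mathbf E_{P'\times Q}\,d-\Delta\big)^2\ge cN.$$
By Berry–Esseen, $\Pr\{N\Delta-C\le Z\le N\Delta\}\ge c/\sqrt N$ for a sufficiently large $C$. So a guess drawn from $Q^N$ covers $\mathbf x$ with probability at least $c/B(P)$.

Draw $L$ independent guesses from the equal mixture of two distributions.

- The first picks $P'$ from a maximal $N^{-1/2}$-separated subset of $\mathcal O$, with weight proportional to $(1+\zeta(P'))^{-q}$, and samples the corresponding $Q^N$. The normalizing sum is bounded because the simplex has dimension $q-1$.
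- The second picks a type uniformly, and then a uniform member of a smallest covering of its class.

Since $e^{-v}\le Cv^{-s}$, the second distribution limits the contribution of the types outside $\mathcal O$ to the failure probability to
$$L^{-s}e^{N(\Phi(P_s)-c+o(1))}\le AL^{-s}.$$

For $P\in\mathcal O$, write $\zeta=\zeta(P)$, $v=B(P)/L$ and $\psi(v)=\min(v^s,v^{-s})$. The conditional probability of failure is at most
$$\exp\{-c(1+\zeta)^{-q}/v\}\le C(1+\zeta)^{2sq}\min(1,v^{2s})=C(1+\zeta)^{2sq}\,v^s\psi(v).$$
By (7), these types contribute at most
$$CAL^{-s}N^{-(q-2)/2}\sum_Pe^{-c\zeta(P)^2}\psi(B(P)/L).$$
On each row the values of $\psi$ have a bounded sum, by comparison with two geometric series. The row maxima of $e^{-c\zeta^2}$ have sum at most $CN^{(q-2)/2}$, as a Gaussian sum over the other $q-2$ frequencies. So the average failure probability is at most $CAL^{-s}$, and some list attains this bound. ∎

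In particular, $L^*(M,E_s)\le L_0(E_s)\le C\Lambda$.

Consider model (S), with $M\ge N$ and an integer $1\le t\le N\Delta/4$. Take the list of Lemma 5 with length $\lceil M/N\rceil$ and slack $t$, and put $k=\lfloor N\Delta/(4t)\rfloor$. Given the cryptogram, assign each candidate that the list covers with slack $t$ to one guess that so covers it. Split the candidates assigned to each guess into as few groups of size at most $k$ as possible.

There are at most $\lceil M/N\rceil+M/k$ groups, and Lemma 4 covers each by three guesses. For every cipher we obtain a list $\mathcal L_t(w)$ with
$$|\mathcal L_t(w)|\le CMt/N,\qquad\Pr\{\mathcal L_t\text{ fails}\}\le CA(N/M)^se^{-ct}.\tag{9}$$

*Upper bound in (5).* Put $v=N\Lambda/M$. If $v\le1$, the bound $C\Lambda$ suffices.

If $v>1$, take $t=\lceil C_1\ln(1+v)\rceil$. The failure probability in (9) is at most $Ce^{-NE_s}v^se^{-ct}$, which is at most $e^{-NE_s}$ when $C_1$ is large. This applies unless $t>N\Delta/4$ or $M<N$. In those two cases $\ln(1+v)\ge cN$, and key search gives the bound.

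*Upper bounds in (6).* First use blind lists of lengths $1,2,4,\dots$, up to the first length that is at least $M/N$. Then use $\mathcal L_1,\dots,\mathcal L_{\lfloor\sqrt N\rfloor}$, and finish with key search. A list is reached only if the preceding one has failed. Since $s<1$ and $A\to\infty$,
$$\mathbf EG\le1+CA\sum_{1\le2^i\le2M/N}2^{i(1-s)}+CA\Big(\frac NM\Big)^s\Big(\sum_{t\ge1}\frac{Mt}Ne^{-c(t-1)}+Me^{-c\sqrt N}\Big)\le CA\Big(\frac MN\Big)^{1-s}.$$
Continuing the blind lists up to length $M$ and then searching the keys gives $G^\circ(M)\le CAM^{1-s}$ in either model.

*Upper bounds in model (F).* Take $k=\lfloor c\ln N\rfloor$, with $c$ so small that $N\eta_k\ge\sqrt N$. Start from the blind list of length $\lceil M/N\rceil$ and slack $\sqrt N$, and assign candidates to its guesses as before. Keep each guess, and apply Lemma 3 repeatedly to those of its candidates that it does not cover. Guess separately the fewer than $2k/\theta$ that remain.

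The resulting list has length at most $(1+2k/\theta)\lceil M/N\rceil+M/k\le CM/\ln N$. It fails with probability at most $AM^{-s}e^{-c\sqrt N}$, which is below $e^{-NE_s}$ in the stated range of $M$. This bounds $L^*$. To bound $G^*$, precede this list by the doubling blind lists up to length $M/\ln N$, follow it by key search, and sum as above.

### The cipher

Fix an optimal pair $(\beta,j)$ for $P_s$, with its function $z$. In (S), take the pair from the definition of regularity.

**Lemma 6.** *Let $|\ln b-NR_s|\le\sqrt N$. There is a set $\mathcal P_b$ of types, all with $\zeta(P)\le C$, whose classes have total probability at least $cAb^{-s}$ and which has the following property. For $P\in\mathcal P_b$, every $\mathbf y$ and every $0\le t\le cN$, the fraction of $T_P$ covered by $\mathbf y$ with slack $t$ is at most*
$$b^{-1}e^{\beta t}\prod_iz(y_i).\tag{10}$$
*The constants do not depend on $b$.*

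*Proof.* We first show that, for any fixed $C_0$ and $\zeta(P)\le C_0$, the fraction is at most
$$C'B(P)^{-1}e^{\beta t}\prod_iz(y_i).\tag{11}$$

As in (8), the function $R(P)+D(P\|P_s)-\mathbf E_Pj$ is nonnegative. It vanishes at $P_s$ and is twice continuously differentiable near it. Therefore $\mathbf E_Pj=R(P)+O(1/N)$.

Let $V$ be the product of the distributions
$$V_i(a)=P_s(a)e^{j(a)+\beta(\Delta-d(a,y_i))}/z(y_i),$$
whose entries are all at least $c$. For $\mathbf x\in T_P$,
$$P_s^N(\mathbf x)\le C\,V(\mathbf x)\,e^{-NR(P)+\beta(\rho(\mathbf x,\mathbf y)-N\Delta)}\prod_iz(y_i).$$
Also $P_s^N(T_P)\asymp N^{-(q-1)/2}$. By summing over unit intervals below $N\Delta+t$, we see that (11) follows from
$$V\{\mathbf x\in T_P,\ \rho(\mathbf x,\mathbf y)\in I\}\le CN^{-q/2}\quad\text{for every unit interval }I.\tag{12}$$
We need (12) only when $\mathbf y$ covers some member of $T_P$ with slack $t$.

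Call two positions $i,i'$ a *good pair* if, for some letters $a,a'$,
$$|d(a,y_i)+d(a',y_{i'})-d(a',y_i)-d(a,y_{i'})|\ge\eta,$$
where $\eta$ is a small constant. We claim that there are at least $\eta N$ disjoint good pairs.

Otherwise, remove a maximal family of disjoint good pairs, which occupies fewer than $2\eta N$ positions. Fix a letter $a'$, and let $i_0$ minimize $d(a',y_i)$ among the remaining positions. No remaining pair is good, so $d(a,y_i)\ge d(a,y_{i_0})-\eta$ for all $a$ and all remaining $i$. Every $\mathbf x\in T_P$ then has
$$\rho(\mathbf x,\mathbf y)\ge N\big(\mathbf E_Pd(X,y_{i_0})-\eta-2\eta d_{\max}\big)>N\Delta+t,$$
provided $\eta$ and $t/N$ are small. This contradiction proves the claim.

Under $V$, the law of the letters on a good pair contains, with a constant weight, the uniform law on $\{(a,a'),(a',a)\}$. Except with probability $e^{-cN}$, at least $cN$ pairs are drawn from this component. Condition on everything except the fair choices in these pairs. Those choices do not change the type, so the Littlewood–Offord inequality bounds the left side of (12) by $CN^{-1/2}V(T_P)+e^{-cN}$.

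Each $V_i$ also contains the uniform law on $\mathcal X$ with a constant weight. Condition on the set of positions drawn from that component and on all the other letters. Except with probability $e^{-cN}$, the letter counts are then a shifted uniform multinomial with at least $cN$ trials. Hence $V(T_P)\le CN^{-(q-1)/2}$. This proves (12) and (11).

Finally, at least $cN^{(q-2)/2}$ rows pass within $N^{-1/2}$ of $P_s$. Choose $C_0$ so that, on the part of each such row with $\zeta\le C_0$, the values of $\ln B(P)$ run across the whole interval $NR_s\pm2\sqrt N$. For large $N$, each of these parts contains a type with $C'b\le B(P)\le CC'b$. Take one such type from each row. Then (11) gives (10), and (7) gives the total probability. ∎

The factor $\prod_iz(y_i)$ in (10) is what allows a union bound over real guesses without the loss of a logarithm.

**Lemma 7.** *Let $b$ be as in Lemma 6, let $M\le Nb$, and put $\tau=\ln(1+Nb/M)$. For each $P\in\mathcal P_b$, the class $T_P$ contains an $\ell$-code with $2M$ words, where $\ell\le CN/\tau$.*

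*Proof.* We have $\ln2\le\tau\le CN$. Convexity gives $R_s\le(1-\Delta/d_{\max})H(P_s)$, so $|T_P|\ge2M$ for large $N$. Put $t=c_1\tau$, with $c_1$ so small that $\beta t\le\tau/2$ and (10) applies.

In (S), let $\mathcal Y$ be an equally spaced grid in $\hat{\mathcal X}$ that includes the endpoints. Its step is chosen between $\sigma/2$ and $\sigma$, where $\sigma=\varepsilon\sqrt{\tau/N}$ and $\varepsilon$ is a small constant.

Apply the standard randomized rounding to a guess: move its coordinates independently to neighbouring grid points, preserving their means. The change in its distortion to a fixed source vector has mean at most $\varepsilon^2\tau/4$ and variance at most $C\varepsilon^2\tau$. For small $\varepsilon$, Chebyshev's inequality shows that the change is at most $t$ with probability at least $1/2$. Consequently, if a guess covers $2k$ words, some element of $\mathcal Y^N$ covers $k$ of them with slack $t$. In (F) the same statement is trivial, with $\mathcal Y=\hat{\mathcal X}$.

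Take a uniformly random subset of $T_P$ of size $2M$, and let $k=\lceil C_2N/\tau\rceil$ with $C_2\ge16$. By (10), the subset fails to be a $2k$-code with probability at most
$$\sum_{\mathbf y\in\mathcal Y^N}\binom{2M}k\Big(\frac{e^{\tau/2}}b\prod_iz(y_i)\Big)^k\le\Big(\frac{2eMe^{\tau/2}}{kb}\Big)^k\Big(\sum_{y\in\mathcal Y}z(y)^k\Big)^N.\tag{13}$$
Since $M/b=N/(e^\tau-1)\le2Ne^{-\tau}$, the first bracket on the right is at most $4e\tau e^{-\tau/2}/C_2\le e^{-\tau/4}$.

In (F), the second bracket is at most $|\hat{\mathcal X}|$. In (S), regularity implies that $\mathcal Z=\{y:z(y)=1\}$ is finite and that $z(y)\le\exp\{-c\operatorname{dist}(y,\mathcal Z)^2\}$. Hence
$$\sum_{y\in\mathcal Y}z(y)^k\le C\Big(1+\frac1{\sigma\sqrt k}\Big)\le C(1+1/\varepsilon).$$
In both models the second bracket is thus bounded by a constant $C_3$ that does not depend on $C_2$. So (13) is at most $(C_3e^{-C_2/4})^N$, which is less than one for large $C_2$. Finally, $2k\le CN/\tau$ because $\tau\le CN$. ∎

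Lemmas 1, 6 and 7 give, for $M\le Nb$, a cipher against which every strategy satisfies
$$\Pr\{G>L\}\ge cAb^{-s}\qquad\text{for all }L\le c\,\frac MN\ln\Big(1+\frac{Nb}M\Big).\tag{14}$$

*Lower bound in (5).* Take $b=c_2\Lambda$, with $c_2\le1$ so small that $cAb^{-s}>e^{-NE_s}$. For $M\le Nb$, the bound follows from (14) and the inequality $\ln(1+c_2v)\ge c_2\ln(1+v)$.

For larger $M$, discard key bits until the number of keys lies in $(Nb/2,Nb]$. This gives $L^*(M,E_s)\ge c\Lambda$, and the right side of (5) never exceeds $\Lambda$. It also gives $L_0(E_s)\ge c\Lambda$.

*Lower bounds in (6).* Take $b=M/N$ and sum (14) over $L$. This gives $G^*(M)\ge cA(M/N)^{1-s}$.

For classical strategies take $b=16M$ and $P\in\mathcal P_b$. By (10), each guess covers at most a fraction $1/b$ of $T_P$. In particular $|T_P|\ge b$. Split $T_P$ at random into blocks of size $M$ and a remainder of fewer than $M$ vectors.

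Call a vector *exposed* if it is covered by the trial decryption of another member of its block. Two given vectors share a block with probability at most $M/|T_P|$. The expected fraction of exposed vectors is therefore at most $M/b=1/16$. For each $P\in\mathcal P_b$ fix a partition that attains this bound, and encipher as in Lemma 1.

Given $\mathbf X\in T_P$, a classical strategy can succeed within $M/4$ guesses only in the following cases.

- $\mathbf X$ lies in the remainder or is exposed. This has probability at most $1/8$.
- One of the first $M/4$ blind guesses covers $\mathbf X$. This has probability at most $1/64$.
- $\mathbf X$ lies in a block and is one of the at most $M/4$ candidates tried. This has probability at most $1/4$.

So the strategy needs more than $M/4$ guesses with conditional probability at least $1/2$. Summing over $\mathcal P_b$ gives $G^\circ(M)\ge cAM^{1-s}$. All these lower bounds hold in both models, and the proof of Theorem 2 is complete. ∎
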